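# When does SMOTE have a density? A sharp dimension threshold for singular minority classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The synthetic minority over-sampling technique (SMOTE) creates patterns by interpolating between minority samples and their nearest neighbors. Elreedy, Atiya and Kamalov derived the density of these patterns, averaged over an i.i.d. sample, for a minority class that itself has a density. This paper asks when the SMOTE density exists without that assumption. Suppose that the class lies in $\mathbb R^d$, $d\ge2$, and gives zero probability to every hyperplane, which is a necessary condition. We prove that SMOTE has a density whenever the lower Hausdorff dimension of the class exceeds $d-3/2$, for every sample size and number of neighbors. The conclusion can fail at $d-3/2$ and at every smaller dimension. For such classes of exact dimension $s$, we also determine all possible dimensions of the synthetic data. Both results extend to interpolation among several samples and to repeated SMOTE. The main external tool is the radial projection theorem of Orponen, Shmerkin and Wang, in the higher-dimensional form due to Ren.

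**Keywords** SMOTE · Class imbalance · Distribution density · Hausdorff dimension · Radial projections

## 1 Introduction

A classification problem is imbalanced when the class of interest supplies only a small part of the training data. A common remedy is to enlarge this minority class with synthetic samples. SMOTE (Chawla et al., 2002) picks a minority sample, called the seed, and draws a random point on the segment joining it to one of its $K$ nearest neighbors.

Elreedy et al. (2024) computed the probability density of such a point. They first obtain the density given the seed, and then integrate over the seed. Both steps require a density for the minority class. That requirement fails when the features obey a constraint, as normalized vectors do, and more generally when the class lies on a manifold or a fractal.

Interpolation spreads mass, so SMOTE may have a density even when the class has none. How thin can the class be before this stops? Counting parameters suggests that a class of dimension $s$ produces synthetic data of dimension $2s+1$, with one $s$ for each endpoint and one parameter for the segment. This count can be wrong, because many segments may lie in the same thin set.

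Call a class *hyperplane-free* if every affine hyperplane has probability zero. The contributions of this work, for $d\ge2$ features, are the following:

- A class of dimension above $d-3/2$ has a SMOTE density if and only if it is hyperplane-free. The threshold is sharp, including its endpoint. The density is the $L^1$ limit of the formula of Elreedy et al. under vanishing Gaussian noise.
- For hyperplane-free classes, the corresponding threshold given the seed is $d-1$. Between the two thresholds, the SMOTE density can exist although none of the conditional densities does.
- For hyperplane-free classes of exact dimension $s$, the possible dimensions of the synthetic data form an explicit interval, whose lower end is a staircase function of $s$.
- With $m$ interpolated samples, the sharp threshold for hyperplane-free classes is $d-m+1/m$. Applying SMOTE for $j$ generations corresponds to $m=2^j$.

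Section 2 reviews earlier work. Section 3 states and proves the results, Section 4 gives examples, and Section 5 concludes.

## 2 Related work

Elreedy and Atiya (2019) studied the mean and covariance of SMOTE patterns, and Elreedy et al. (2024) obtained their density. Sakho et al. (2026) bound that density and describe its behavior near the boundary, assuming a minority density with bounded support. Kamalov et al. (2026) prove convergence of the synthetic samples as the sample grows. Ahmad et al. (2025) and Xia and Klusowski (2026) give risk bounds for classifiers trained on them. Interpolation among several samples is used by Bej et al. (2021) and Kachan et al. (2025). We know of no earlier criterion for a singular class to have a SMOTE density.

For algebraic varieties, the failure of the count $2s+1$ is the classical subject of defective secant varieties (Zak, 1993). For general sets, the closest work is in geometric measure theory. Orponen et al. (2024) and Ren (2023) bound from below the dimension of the family of lines spanned by a set. Bright et al. (2025) extend this to flats of higher dimension. Lemma 3 below is an almost-everywhere form of their result, and it follows their induction.

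Oberlin (2014) shows that a large enough family of flats has a union of positive volume. His argument builds on Falconer (1982), and Lemma 4 adapts it to measures. A staircase bound for unions of arbitrary lines appears in Zahl (2023).

Together, the theorems of Bright et al. and Oberlin already imply that the union of the spanned flats has positive volume above our thresholds. Positive volume does not give a density, since the synthetic law could still have a singular part. Also, sharpness for arbitrary families of flats does not give sharpness for the flats spanned by one class. This paper settles both points, and determines the singular mass of SMOTE above the threshold and the full range of dimensions.

## 3 SMOTE density analysis

### 3.1 SMOTE algorithm

Let $X_1,\dots,X_N$ be independent samples from a law $\mu$ on $\mathbb R^d$. Throughout, $d\ge2$ and $1\le K\le N-1$. Ties in distance are broken uniformly at random.

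**Algorithm 1** One synthetic pattern with $m$ parents, $2\le m\le K+1$. SMOTE is the case $m=2$.

```
1. Draw a seed uniformly from the N samples.
2. Draw m-1 distinct points uniformly from its K nearest neighbors.
3. Draw weights (w_1,...,w_m) uniformly from the probability simplex.
4. Return Z, the combination of the m parents with these weights.
```

As in Elreedy et al. (2024), the law of $Z$ includes the randomness of the sample. We write $\nu_m$ for this law, $\nu=\nu_2$, and $\nu(\cdot\mid x_0)$ for the SMOTE law given the seed $x_0$. The *first generation* is $\nu$. Generation $j+1$ is the SMOTE law of $N$ independent samples from generation $j$.

If $\mu$ has a density $p_X$, the formula of Elreedy et al. reads

$$p_Z(z)=\int p_X(x)\int_{\|z-x\|}^\infty p_X\Big(x+\frac{r(z-x)}{\|z-x\|}\Big)\frac{r^{d-2}}{\|z-x\|^{d-1}}\,g\big(\mu(B(x,r))\big)\,dr\,dx, \tag{1}$$

where

$$g(q)=\frac{N-1}{K}\sum_{i=0}^{K-1}\binom{N-2}{i}q^i(1-q)^{N-2-i}.$$

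(They express $g$ through the incomplete beta function. Their final prefactor $N-K$ should be $N-K-1$, as in their Eq. (24).)

### 3.2 Notation

The *dimension* of a nonzero finite measure $\lambda$ is its lower Hausdorff dimension,

$$\dim\lambda=\inf\{\dim_H E:\lambda(E)>0\}.$$

The measure has *exact dimension* $s$ if $\log\lambda(B(x,r))/\log r\to s$ as $r\to0$, for $\lambda$-almost every $x$. It is *$\beta$-Frostman* if $\lambda(B(x,r))\le Cr^\beta$ for all $x$ and $r$. We write $f\lambda$ for its image under a map $f$. Locally Lipschitz maps do not increase dimension.

Let $S_m\mu$ be the law of $\sum_{i=1}^m W_iX_i$, where $W$ is uniform on the simplex and independent of the $X_i$. With $\{s\}=s-\lfloor s\rfloor$, define

$$\Phi_m(s)=m-1+\lfloor s\rfloor+\min(1,m\{s\}). \tag{2}$$

We use four standard facts (Federer, 1969, 2.10.25; Mattila, 1995, Chaps. 8, 9 and 12; Falconer, 1997, Chap. 10).

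**(F1)** We have $\dim\lambda\ge\beta$ if and only if $\liminf_{r\to0}\log\lambda(B(x,r))/\log r\ge\beta$ almost everywhere. If $\dim\lambda>\beta>0$, then $\lambda$ is carried by countably many compact sets on which it is $\beta$-Frostman. A measure of exact dimension $s$ is carried by a set of packing dimension $s$.

**(F2)** Let $\lambda$ be compactly supported in $\mathbb R^n$ and $0<\beta<n$. Its *$\beta$-energy* $\iint\|x-y\|^{-\beta}d\lambda\,d\lambda$ is a constant multiple of $\int|\hat\lambda(\xi)|^2\|\xi\|^{\beta-n}d\xi$. It is finite if $\lambda$ is Frostman with a larger exponent. If it is finite, then $\dim\lambda\ge\beta$.

**(F3)** For almost every linear map $L$ into $\mathbb R^k$, $\dim L\lambda=\min(k,\dim\lambda)$. If $\dim\lambda>k$, then $L\lambda$ has a density for almost every $L$.

**(F4)** Suppose that the sections $E_u=\{v:(u,v)\in E\}$ are nonempty and have dimension at least $\beta$, for all $u$ in a set of positive $\lambda$-measure. Then $\dim_HE\ge\dim\lambda+\beta$.

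We also use two deeper results. Let $\pi_x(y)$ denote the line through $x$ and $y$, regarded as a point of the projective space of lines through $x$.

**(R)** *Let $n\ge2$ and $0<\sigma<\beta\le n-1$. Let $\lambda_1,\lambda_2$ be hyperplane-free $\beta$-Frostman probability measures on $\mathbb R^n$ with disjoint compact supports. For every $\eta>0$ there are $C<\infty$ and a Borel set $G$ with $(\lambda_1\times\lambda_2)(G)\ge1-\eta$ such that*

$$\lambda_2\{y\in T:(x,y)\in G\}\le Cr^\sigma$$

*whenever $x\in\operatorname{supp}\lambda_1$ and $T$ is the $r$-neighborhood of a line through $x$.*

This is Theorem 1.13 of Ren (2023), with the plate width chosen so small that no plate is concentrated. Such a choice is possible by compactness, since the measures are hyperplane-free. It is also the case $k=1$ of Theorem 4.4 in Bright et al. (2025). The planar case is due to Orponen et al. (2024).

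**(O)** (Orponen, 2019) *Let $\lambda$ be compactly supported in $\mathbb R^d$, with finite $\beta$-energy for some $\beta>d-1$. Then $\pi_x\lambda$ has a density for all $x\notin\operatorname{supp}\lambda$ outside a set of dimension at most $2(d-1)-\beta$.*

### 3.3 Theoretical analysis of the SMOTE law

**Theorem 1**

*(a) Suppose that $\dim\mu>d-3/2$. The singular part of $\nu$ has mass equal to the probability that the seed and its chosen neighbor lie in a common hyperplane of positive $\mu$-mass. In particular, $\nu$ has a density if and only if $\mu$ is hyperplane-free.*

*(b) For every $s\in[0,d-3/2]$ there is a hyperplane-free law of exact dimension $s$, with independent features, for which $\nu$ is singular.*

*(c) Let $\mu$ be hyperplane-free, and let $p_\varepsilon$ be the function (1) for the law of $X_1+\varepsilon\xi$, where $\xi$ is an independent standard Gaussian vector. Then $p_\varepsilon$ converges in $L^1$ as $\varepsilon\to0$ if and only if $\nu$ has a density. The limit is that density.*

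**Lemma 1** *Let $\mu$ be hyperplane-free with $\dim\mu=s$. For $\mu$-almost every $x_0$, the law $\nu(\cdot\mid x_0)$ has dimension $\min(d,s+1)$, and it has a density if $s>d-1$. If $\mu$ is carried by a set of dimension less than $d-1$, then $\nu(\cdot\mid x_0)$ is singular for every $x_0$.*

**Theorem 2** *If $\mu$ is hyperplane-free with $\dim\mu=s$, then $\dim\nu\ge\min(d,\Phi_2(s))$. As $\mu$ ranges over the hyperplane-free laws of exact dimension $s\in[0,d]$, the values of $\dim\nu$ fill exactly the interval*

$$\Big[\min\big(d,\ 1+\lfloor s\rfloor+\min(1,2\{s\})\big),\ \ \min(d,\ 2s+1)\Big].$$

For these laws the parameter count, capped at $d$, is therefore always correct in the plane, and also in any $\mathbb R^d$ when $s\le1/2$. The next theorem contains Theorem 2 as the case $m=2$.

**Theorem 3** *Let $2\le m\le K+1$.*

*(a) If $\mu$ is hyperplane-free with $\dim\mu=s$, then $\dim\nu_m\ge\min(d,\Phi_m(s))$. Moreover, $\nu_m$ has a density if $s>d-m+1/m$.*

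*(b) Over the hyperplane-free laws of exact dimension $s\in[0,d]$, the values of $\dim\nu_m$ fill exactly the interval $[\min(d,\Phi_m(s)),\ \min(d,ms+m-1)]$.*

*(c) For $0\le s\le d-m+1/m$, some hyperplane-free law of exact dimension $s$ with independent features has singular $\nu_m$.*

*For any $K$, the same statements hold for the $j$th generation of SMOTE, with $m=2^j$.*

The proof has three steps. We remove the neighbor rule, show that the parents span a large family of flats, and show that a random point on such a flat is well spread.

**Lemma 2** *For any $\mu$, the joint law of the parents has the same null sets as $\mu^m$. Hence $\nu_m$ has the same null sets as $S_m\mu$. For every $x_0$, the law $\nu(\cdot\mid x_0)$ has the same null sets as the law of $x_0+w(X_1-x_0)$, with $w$ uniform on $[0,1]$. Generation $j$ has the same null sets as $S_{2^j}\mu$.*

*Proof* By exchangeability, the parents have a density with respect to $\mu^m$. At $(x_1,\dots,x_m)$, it is a constant multiple of the probability that $x_2,\dots,x_m$ are all among the $K$ nearest neighbors of $x_1$ after $N-m$ further samples are drawn. This probability is positive whenever

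$$\mu\{y:\|y-x_1\|\ge\max_i\|x_i-x_1\|\}>0.$$

For each $x_1$, the radii $r$ with $\mu\{y:\|y-x_1\|\ge r\}=0$ form a half-line, possibly empty, that is null for the law of $\|X_2-x_1\|$. So the condition holds for almost all $(x_2,\dots,x_m)$. This proves the first three statements.

For the last, note that $S_2$ maps equivalent laws to equivalent laws. Also $S_2S_m\mu$ is equivalent to $S_{2m}\mu$, because $(w,W,W')\mapsto((1-w)W,wW')$ is a diffeomorphism onto the open simplex of $2m$ weights. Induction on $j$ finishes the proof. □

In the next two lemmas, $2\le m\le n$ and $c=n-m+1$. Points of $\mathbb R^n$ are written $(u,v)\in\mathbb R^{m-1}\times\mathbb R^c$. The flat $\{v=a+Mu\}$ is identified with its parameter $\theta=(a,M)\in\mathbb R^{mc}$.

**Lemma 3** *Let $\mu$ be a hyperplane-free law on $\mathbb R^n$ with $\dim\mu=s$. Then*

$$\dim\pi_x\mu\ge\min(s,n-1)\quad\text{for $\mu$-almost every }x. \tag{3}$$

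*The flat through $m$ independent samples is almost surely of the form $\{v=a+Mu\}$, and the law of its parameter has dimension at least $m\min(s,c)$.*

*Proof* The $u$-marginal of $\mu$ is hyperplane-free. So the $u$-coordinates of $m$ samples are almost surely affinely independent, and the flat is a graph. The dimension bounds are trivial for $s=0$, so assume $s>0$.

*Projection from a point.* Fix $0<\sigma<\beta<\min(s,n-1)$. By (F1), and because $\mu$ has no atoms, almost all pairs are covered by countably many products of two disjoint compact sets on which $\mu$ is $\beta$-Frostman. Apply (R) to each product with $\eta=1,1/2,1/3,\dots$. This gives countably many sets $G$ that cover almost all pairs.

In a bounded set, the preimage under $\pi_x$ of a ball of radius $r$ lies within $Cr$ of a line through $x$. Hence $\pi_x$ maps the restriction of $\mu$ to each section $G_x$ to a $\sigma$-Frostman measure. For almost every $x$, these sections carry $\mu$. Thus $\dim\pi_x\mu\ge\sigma$, and (3) follows.

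*Projection from a flat.* Let $A$ be a flat of dimension $j-1$, where $j\le n-1$. Let $\pi_A(y)$ be the flat spanned by $A$ and $y\notin A$. This is a smooth map into the projective space $\mathbb P^{n-j}$. The preimage of a hyperplane lies in a hyperplane, so $\pi_A\mu$ is hyperplane-free. In particular, it is carried by an affine chart, and (3) applies to it when $n-j\ge2$.

Projection from the span of $A$ and $x$ is $\pi_A$ followed by projection from the point $\pi_A(x)$. If $x$ has law $\mu$, that point has law $\pi_A\mu$. Induction on $j$ therefore gives

$$\dim\pi_A\mu\ge\min(s,n-j) \tag{4}$$

almost surely, when $A$ is spanned by $j$ independent samples. By (F1) these dimension conditions are Borel, so Fubini's theorem applies in the induction.

*Counting flats.* Cover the tuples with affinely independent $u$-coordinates by countably many products of closed cubes $Q=Q_1\times\dots\times Q_m$ consisting of such tuples. Let $\Lambda_Q$ be the image of $\mu^m|_Q$ in parameter space. Take $(x_1,\dots,x_m)\in Q$, with flat $V$ and parameter $\theta$. Let $A_i$ be the span of the points other than $x_i$.

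The cube $Q_i$ is disjoint from $A_i$, so $\pi_{A_i}$ is Lipschitz near $Q_i$. It is also constant on $V\setminus A_i$. If another tuple in $Q$ has parameter within $r$ of $\theta$, then its $i$th point is within $Cr$ of $V$. Consequently, for small $r$,

$$\Lambda_Q(B(\theta,r))\le\prod_{i=1}^m(\pi_{A_i}\mu)\big(B(\pi_{A_i}(x_i),C'r)\big).$$

Apply (4) with $j=m-1$, together with (F1). For almost every tuple and every $\sigma<\min(s,c)$, each factor is at most $r^\sigma$ when $r$ is small. By (F1) again, $\dim\Lambda_Q\ge m\min(s,c)$. There are countably many $Q$, so the lemma follows. □

**Lemma 4** *Let $\theta=(a,M)$ have a law of dimension at least $\alpha$. Let $U\in\mathbb R^{m-1}$ have a conditional density given $\theta$. Put $\gamma_0=\alpha-(m-1)(c-1)$. Then the law of $(U,a+MU)$ has dimension at least $m-1+\min(c,\gamma_0)$, and it has a density if $\gamma_0>c$.*

*Proof* If $\gamma_0\le0$, the claim holds because $U$ has a density. Otherwise fix $0<\gamma<\gamma_0$ and put $\beta=\gamma+(m-1)(c-1)<\alpha$. By (F1) and (F2), we may assume that the law $\Lambda$ of $\theta$ has compact support and finite $\beta$-energy.

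Let $\Lambda_u$ be the law of $a+Mu$. Then $\hat\Lambda_u(\xi)=\hat\Lambda(\xi,\xi u^T)$. Fix $R>0$, and let $\kappa$ be the image of the measure

$$\mathbf 1_{\{\|u\|\le R,\ \|\xi\|\ge1\}}\,\|\xi\|^{\gamma-c}\,d\xi\,du$$

under $(\xi,u)\mapsto(\xi,\xi u^T)$.

Suppose that $(\xi,\xi u^T)$ lies in a unit ball $B(\zeta,1)$, with $\|u\|\le R$ and $\|\xi\|\ge1$. Then $\xi$ lies in a fixed unit ball, and $\|\xi\|$ is comparable to $1+\|\zeta\|$. For each such $\xi$, the vector $u$ lies in a set of diameter at most $2/\|\xi\|$. Hence

$$\kappa(B(\zeta,1))\le C(1+\|\zeta\|)^{\gamma-c-(m-1)}=C(1+\|\zeta\|)^{\beta-mc}. \tag{5}$$

Choose a smooth compactly supported function $\varphi$ equal to one on the support of $\Lambda$. Then $\hat\Lambda=\hat\Lambda*\hat\varphi$, so the Cauchy–Schwarz inequality gives $|\hat\Lambda|^2\le\|\hat\varphi\|_1\,(|\hat\Lambda|^2*|\hat\varphi|)$. Since $\hat\varphi$ decays faster than any power, (5) and (F2) yield

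$$\int_{\|u\|\le R}\int_{\|\xi\|\ge1}|\hat\Lambda_u(\xi)|^2\|\xi\|^{\gamma-c}d\xi\,du=\int|\hat\Lambda|^2d\kappa\le C\int|\hat\Lambda(\zeta)|^2(1+\|\zeta\|)^{\beta-mc}d\zeta<\infty .$$

As $R$ is arbitrary, the inner integral is finite for almost every $u$. For such $u$, we have $\dim\Lambda_u\ge\gamma$ if $\gamma<c$, and $\Lambda_u$ has an $L^2$ density if $\gamma\ge c$.

Now suppose that $(U,a+MU)$ belongs to a Borel set $E$ with positive probability. Since $U$ has a conditional density, $\int\Lambda_u(E_u)\,du>0$. By (F4), $\dim_HE\ge m-1+\min(c,\gamma)$. If $\gamma\ge c$, Fubini's theorem shows that $E$ has positive volume. Letting $\gamma$ increase to $\gamma_0$ completes the proof. □

**Proof of Theorems 2 and 3** By Lemma 2, it suffices to prove the three statements for $S_m\mu$ and every $m\ge2$.

If $m\ge d+1$ and $\mu$ is hyperplane-free, the parents almost surely span $\mathbb R^d$ affinely. The pattern then has a density even given its parents. This proves (a) and (b), since the laws constructed below provide every exact dimension, and (c) is vacuous. Assume from now on that $m\le d$.

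*Part (a).* For a hyperplane-free law on $\mathbb R^n$ with $n\ge m$, the pattern has the form $(U,a+MU)$. Here $U$ is uniform on a nondegenerate simplex, given the parents. Lemmas 3 and 4 therefore apply, with

$$\gamma_0=m\min(s,c)-(m-1)(c-1). \tag{6}$$

Take $n=d$. Then $\gamma_0>c$ is equivalent to $s>c-1+1/m=d-m+1/m$. This proves the existence of the density, and the dimension bound in that case.

Otherwise $n=\lfloor s\rfloor+m$ is at most $d$. By (F3), choose a linear surjection $L:\mathbb R^d\to\mathbb R^n$ with $\dim L\mu=s$. The law $L\mu$ is hyperplane-free, and $LS_m\mu=S_mL\mu$. Now $c=\lfloor s\rfloor+1$, and (6) gives $\gamma_0=\lfloor s\rfloor+m\{s\}$. Hence

$$\dim S_m\mu\ge\dim S_mL\mu\ge m-1+\min(c,\gamma_0)=\Phi_m(s).$$

*The upper bound in (b).* A law of exact dimension $s$ is carried by a set $E$ of packing dimension $s$. So $S_m\mu$ is carried by a locally Lipschitz image of the product of $E^m$ and the simplex. This image has packing dimension at most $ms+m-1$.

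*A family of Cantor laws.* For $\ell\ge0$, put $\delta_\ell=2^{-\ell/\beta}/(\ell+1)$ if $0<\beta\le1$, and $\delta_\ell=2^{-\ell^2}/(\ell+1)$ if $\beta=0$. Starting from $[0,1]$, replace each interval of length $\delta_{\ell-1}$ by its two end intervals of length $\delta_\ell$. Let $\rho_\beta$ give mass $2^{-\ell}$ to every interval of level $\ell$.

A ball centered on the support, with radius in $[\delta_\ell,\delta_{\ell-1})$, has mass between $2^{-\ell}$ and $8\cdot2^{-\ell}$. Thus $\rho_\beta$ has no atoms and has exact dimension $\beta$. A product of such laws is hyperplane-free by Fubini's theorem. Its exact dimension is the sum of the indices.

Let $\mu'$ be a law on $\mathbb R^{d-k}$, and let $\beta\ge1/m$. We claim that

$$\dim S_m(\mu'\times\rho_\beta^{\,k})\ge\dim S_m\mu'+k. \tag{7}$$

The law $\rho_\beta^{\,m}$ has dimension at least one. By (F3) and scaling, its image under $y\mapsto\sum w_iy_i$ has dimension one for almost every $w$ in the simplex. Condition on such a $w$ and on the first $d-k$ coordinates of the parents. The last $k$ coordinates of the pattern are then independent, and their joint law has dimension $k$. So a set of positive mass has sections of dimension $k$ over a set of positive $S_m\mu'$-mass. Fact (F4) gives (7).

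*Every value in (b) occurs.* Let $t$ belong to the stated interval, and suppose first that $t<d$. Put

$$k=\lfloor t\rfloor-m+1,\qquad s'=\{t\}/m,\qquad s''=s-s'.$$

Then $k\ge0$ and $d-k\ge m$. The inequality $t\le ms+m-1$ gives $s''\ge k/m$. Moreover, $\Phi_m(k+s')=t$, and $\Phi_m$ is nondecreasing and strictly increasing just to the right of $k+s'$. Hence $\Phi_m(s)\le t$ gives $s''\le k$. Take

$$\mu=\mu'\times\rho_{s''/k}^{\,k},\qquad\mu'=\rho_{s'/(d-k)}^{\,d-k},$$

omitting the second factor of $\mu$ if $k=0$. This law has exact dimension $s$.

Since $s'<1/m$, part (a) and the upper bound show that $S_m\mu'$ has dimension $m-1+\{t\}$ and is carried by a set of that packing dimension. The law $S_m\mu$ is carried by the product of this set with $\mathbb R^k$. Together with (7), this gives $\dim S_m\mu=t$.

If $t=d$, take $k=d-m+1$, $s''=\min(s,k)$ and $s'=s-s''$. Then $k/m\le s''\le k$ and $s'\le m-1$. Use the same product. Now $S_m\mu'$ has a density on $\mathbb R^{m-1}$, because its $m$ parents span that space affinely. So (7) gives dimension $d$.

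*Part (c).* Put $k=d-m$ and $s'=\min(s,1/m)$. Take $\mu=\rho_{s'/m}^{\,m}\times\rho_{(s-s')/k}^{\,k}$, again omitting an empty factor.

The support of the first factor is covered by $2^{\ell m}$ cubes of side $\delta_\ell$. The convex combinations of $m$ of its points are therefore covered by $C2^{\ell m^2}\delta_\ell^{-(m-1)}$ cubes of that side in $\mathbb R^m$. Since $s'/m\le1/m^2$, their total volume satisfies

$$C2^{\ell m^2}\delta_\ell\le\frac{C}{\ell+1}$$

for large $\ell$. The first $m$ coordinates of the pattern thus lie in a Lebesgue null set, and $S_m\mu$ is singular. □

**Proof of Theorem 1 and Lemma 1** Part (b) is Theorem 3(c) with $m=2$.

*Part (a).* Call a hyperplane *charged* if it has positive $\mu$-mass. Two distinct hyperplanes meet in a $\mu$-null set, because $\dim\mu>d-2$. So only countably many are charged. Parents in a common charged hyperplane produce a pattern in their union, which has zero volume. We must show that the other pairs contribute an absolutely continuous measure. By Lemma 2, we may take the parents to be independent.

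The restriction of $\mu$ to the complement of the charged hyperplanes is hyperplane-free, and Theorem 3(a) applies to it if it is nonzero. It remains to treat one parent in a charged hyperplane $H$ and the other outside $H$. For this we use the energy method of Kaufman (1968).

Choose coordinates with $H=\{u=0\}$. The line through $(0,a)$ and $(u,v)$ has intercept $a$ and slope

$$b=p-qa,\qquad (p,q)=(v/u,\,1/u).$$

The map $(u,v)\mapsto(p,q)$ is a diffeomorphism off $H$. Fix $d-3/2<\sigma<\beta<\dim\mu$. By (F1), we may assume that $a$ and $(p,q)$ have compactly supported $\beta$-Frostman laws $\lambda_1$ and $\lambda_2$. Let $R\ge1$ bound $\|a\|$.

If $(p,q)$ and $(p',q')$ are at distance $D>0$, then

$$\int\|p-p'-(q-q')a\|^{-\sigma}\,d\lambda_1(a)\le CD^{-\sigma}. \tag{8}$$

Indeed, if $|q-q'|\le D/(4R)$, the norm in the integrand is at least $D/2$. Otherwise the integral equals $|q-q'|^{-\sigma}\int\|a-a_0\|^{-\sigma}d\lambda_1(a)$ for some point $a_0$. The last integral is bounded uniformly in $a_0$ by the Frostman condition.

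Integrate (8) against $\lambda_2\times\lambda_2$. For almost every $a$, the conditional law of $b$ has finite $\sigma$-energy. By (F2) and (F4), the law of $(a,b)$ has dimension at least $2\sigma$. In Lemma 4 with $m=2$ and $c=d-1$, we then have $\gamma_0=2\sigma-(d-2)>c$. So these pairs contribute an absolutely continuous measure.

Finally, if some hyperplane is charged, then both parents lie in it with positive probability, by Lemma 2. This gives the last assertion of (a).

*Part (c).* Ties have probability zero, since a tie places the seed on the hyperplane bisecting two other samples. Couple the noisy and noiseless algorithms by using the same seed index, neighbor rank and weight $w$. With probability tending to one, they choose the same neighbor index. Hence the noisy pattern is within $o(1)$, in total variation, of

$$Z+\varepsilon h(w)\xi,\qquad h(w)=\sqrt{w^2+(1-w)^2}\in[2^{-1/2},1], \tag{9}$$

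where $\xi$ is standard Gaussian and independent of $(Z,w)$. In particular, it converges weakly to $Z$. So any $L^1$ limit of $p_\varepsilon$ is a density of $\nu$.

Conversely, suppose that $\nu$ has a density, and fix $\eta>0$. Replace $h$ by a step function on a sufficiently fine partition of $[0,1]$. This changes the law in (9) by at most $\eta$ in total variation. The bound is uniform in $\varepsilon$, because total variation is invariant under scaling.

The part of $\nu$ arising from each interval of the partition has a density. Its Gaussian convolutions converge to it in $L^1$. Summing over the intervals and letting $\eta\to0$ proves (c).

*Lemma 1.* By Lemma 2, consider $x_0+w(X_1-x_0)$. If $\mu(E)>0$, the cone joining $x_0$ to $E$ has positive mass and dimension at most $\dim_HE+1$. It has full mass if $E$ carries $\mu$. This proves the upper bound and the singularity statement.

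Away from $x_0$, use the line through $x_0$ and the signed distance along it as local coordinates. In these coordinates the law is absolutely continuous with respect to the product of $\pi_{x_0}\mu$ and length. The lower bound now follows from (3) and (F4).

If $s>d-1$, apply (O) to the countably many intersections of Frostman pieces of $\mu$ with closed rational balls. The exceptional sets have dimension below $d-1$, so they are $\mu$-null. For each $x_0$, the intersections that omit $x_0$ carry $\mu$. Hence $\pi_{x_0}\mu$ has a density for almost every $x_0$, and so does $\nu(\cdot\mid x_0)$. □

## 4 Examples and results

Table 1 collects the thresholds. The examples that follow are exact, and no simulation is used.

**Table 1** Guarantees for a hyperplane-free class of dimension $s$ in $\mathbb R^d$

| Synthetic law | Has a density if | Dimension, before capping at $d$ |
|---|---|---|
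| SMOTE given the seed, for almost every seed | $s>d-1$ | exactly $s+1$ |
| SMOTE | $s>d-3/2$ | at least $\Phi_2(s)$ |
| $m$ parents | $s>d-m+1/m$ | at least $\Phi_m(s)$ |
| Generation $j$ | $s>d-2^j+2^{-j}$ | at least $\Phi_{2^j}(s)$ |

By the last row and Theorem 3(c), exactly $\lceil\log_2(d+1)\rceil$ generations are needed to guarantee a density for every hyperplane-free class.

**Normalized features.** Let $\mu$ be uniform on the unit circle, so that $s=1$ and (1) does not apply directly. For two independent points, the half-angle $\phi$ of their chord is uniform on $(0,\pi/2)$. The neighbor rule weights it by $g(2\phi/\pi)$. The chord has distance $\cos\phi$ from the origin and length $2\sin\phi$. Averaging over its orientation gives

$$p_Z(z)=\frac1{\pi^2}\int_{\arccos\|z\|}^{\pi/2}\frac{g(2\phi/\pi)}{\sin\phi\,\sqrt{\|z\|^2-\cos^2\phi}}\,d\phi,\qquad0<\|z\|<1.$$

For $K=N-1$ this equals $1/(2\pi\sqrt{1-\|z\|^2})$. More generally, Theorem 1 gives a SMOTE density for every law that has a density on a sphere in $\mathbb R^d$.

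**Two Cantor features.** Let $\mu=\rho_\beta\times\rho_\beta$. SMOTE has a density if $\beta>1/4$, by Theorem 1(a). It is singular if $\beta\le1/4$, by the construction for Theorem 3(c). For $1/4<\beta<1/2$, the law $\nu(\cdot\mid x_0)$ is singular for every seed. In this range the SMOTE density exists, but it cannot be obtained by integrating conditional densities.

**Equal dimensions, different outcomes.** The laws $\rho_{0.1}\times\rho_{0.1}\times\rho_1$ and $\rho_0\times\rho_{0.6}\times\rho_{0.6}$ on $\mathbb R^3$ both have exact dimension $1.2$. By the proof of Theorem 3(b), their SMOTE laws have dimensions $2.4$ and $3$. These are the two ends of the interval in Theorem 2.

## 5 Conclusions and future work

The SMOTE density exists well beyond the setting in which it was first derived. Above dimension $d-3/2$, the only obstruction is positive mass on a hyperplane, and the density is recovered from the known formula by adding noise and letting it vanish. At or below that dimension, even a hyperplane-free class with independent features can produce singular synthetic data. The sample size and the number of neighbors affect the values of the density, but not its existence.

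Two questions remain open here. For hyperplane-free classes of exact dimension $(d-1)/2<s\le d-3/2$, our results do not decide which individual classes have a SMOTE density. Our proofs also give no bound on the size of the density. Such a bound would require quantitative control of the minority mass near hyperplanes.
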